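\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Hardness of Active Search with Diminishing Returns\\ via Polynomial Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active search, a limited number of label queries is spent on finding rare, valuable points.
Nguyen and Garnett showed that when each class of discoveries earns an increasing, unbounded, concave reward, every polynomial-time policy can fall behind the Bayesian optimal policy by an arbitrarily large factor.
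Their proof encodes the address of a clump of targets in a secret set of labels through a two-level Boolean circuit.
We give a simpler proof.
We arrange the points in rows with one target each, and let a random low-degree polynomial place the targets in a few secret rows.
The analysis consists of interpolation, a counting argument, and a union bound.
The conclusion is also stronger: it holds for every fixed number of classes, including two, and each class may have its own reward function.
\end{abstract}

\section{Introduction}

A laboratory screening a library of compounds can afford to test only a few of them, and each result may change which compound is worth testing next.
\emph{Active search} \citep{garnett2012} models such tasks as Bayesian decision problems in which a fixed budget of queries should return as many valuable points as possible.
The best policy can be computed by dynamic programming, at a cost exponential in the budget.

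\citet{jiang2017} proved that an efficient policy cannot even come within a constant factor of this optimum.
\citet{nguyen2023} then introduced a multiclass problem in which repeated discoveries from one class have \emph{diminishing returns}, and carried the hardness result over to it.
To our knowledge, their adaptation of the argument of Jiang et al.\ is the only existing proof.
It uses three kinds of points: clumps, a secret set, and independent points.
The secret labels have a carefully tuned bias, so that a layer of \textsc{or} gates turns them into fair bits, which a layer of \textsc{xor} gates turns into the address of the one valuable clump.
The rewards available inside and outside the clumps are then estimated separately.

We keep the idea of a secret set that polynomially many inference calls cannot locate, but we let this set serve as both the clue and the prize.
The values of a random polynomial of degree less than $k$ have the two properties we need: any $k$ of them are independent and uniform, and any $k$ of them determine all the others.
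The first property makes the problem look like pure noise to an efficient policy.
The second lets the optimal policy collect many targets.
No clumps, circuit, or tuned bias remain.
Moreover, the efficient policy is held to a \emph{bounded} expected number of targets, so a single application of Jensen's inequality handles all utilities at once.

\section{Problem Definition}
\label{sec:definition}

We work in the setting of \citet{nguyen2023}.
A problem consists of a set $\X$ of $n$ points, a budget $T \le n$, and a prior $P$ over labelings of $\X$ by the classes $[C] = \{1, \ldots, C\}$.
Points outside class $1$ are \emph{targets}.
A labeling is drawn from $P$, and a policy \emph{queries} $T$ distinct points one at a time, seeing each label before making its next choice.
If the resulting data set $\D$ has $m_c$ points of class $c$, its utility is
\[
u(\D) = \sum_{c > 1} f_c(m_c),
\]
where each \emph{reward function} $f_c \colon [0, \infty) \to [0, \infty)$ is nondecreasing and concave.
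Examples are $\log(1 + x)$, $\sqrt{x}$, and $x$.

\subsection{The Bayesian Optimal Policy}
\label{sec:optimal}

A policy learns about the prior only through unit-cost \emph{inference calls}.
A call names a point $x$ and a possibly hypothetical data set $\D$, and returns the posterior class probabilities $p_c(x \mid \D)$ under $P$, or a report that $\D$ has probability zero.
Calls do not use up the budget, and their answers do not depend on the labeling that was drawn.

Calls satisfy $|\D| \le T$.
This is the convention under which the earlier results are proved; see \citet[Appx.~A]{nguyen2023} and \citet[Sect.~2.1]{jiang2018}.
Such calls suffice for the optimal policy, which sets $V(\D) = u(\D)$ when $|\D| = T$ and otherwise queries a maximizer in
\[
V(\D) = \max_{x \notin \D} \, \sum_{c} p_c(x \mid \D) \, V\bigl(\D \cup \{(x, c)\}\bigr).
\]
Its expected utility is $\OPT = V(\varnothing)$.
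By backward induction, $\OPT$ is at least the expected utility of every querying rule, including rules tailored to $P$.

\subsection{Hardness of Approximation}

Write $E_\A$ for the expected utility of a policy $\A$, which may be randomized.
We allow an efficient policy time polynomial in $n$, $T$, and $C$, and we use only the resulting bound on its number of inference calls.

\begin{theorem}
\label{thm:hardness}
Fix $C \ge 2$ and reward functions $f_2, \ldots, f_C$, at least one of them unbounded.
For every polynomial-time policy $\A$ and every $\varepsilon > 0$, there is a problem with these classes and rewards on which $E_\A < \varepsilon \cdot \OPT$.
\end{theorem}

This contains Theorem~2.1 of \citet{nguyen2023}, whose hard problems use one unbounded reward function for all classes and a number of classes that grows with $n$.
The case $C = 2$, $f_2(x) = x$ is the theorem of \citet{jiang2017}.

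The idea is as follows.
Suppose $\A$ makes at most $n^k$ calls.
We use rows of length $q$ with one target each, and a budget that pays for scanning $k + 1$ rows.
If the targets are placed independently, no policy finds more than $4(k + 1)$ of them on average.
Now let a polynomial of degree less than $k$ place the targets in $q$ secret rows.
Scanning $k$ of these rows reveals the polynomial and hence all $q$ of their targets.
To notice any change, however, $\A$ must touch $k + 1$ secret rows at once.
Each attempt succeeds with probability $O(n^{-k-1})$, so $n^k$ attempts are too few.

Appx.~\ref{sec:hardness} gives the entire proof.
The other two appendices are supplements: Appx.~\ref{sec:rate} derives an explicit approximation ratio, and Appx.~\ref{sec:unrestricted} removes the convention $|\D| \le T$ for deterministic policies.

\section{Related Work}

The closest works are \citet{jiang2017} and \citet{nguyen2023}.
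We owe to them the plan of hiding a set that is invisible unless one call contains many of its members, and then taking a union bound over calls.
Related hardness results are known for cost-effective search \citep{jiang2019} and multifidelity search \citep{nguyen2021}.
Earlier, \citet{golovin2011} used a treasure hunt with secret-shared maps to show, under a complexity assumption, that adaptive optimization is hard in the absence of adaptive submodularity.

Our tools are classical.
Random variables of which any $k$ are independent and determine the rest appear in \citet{joffe1974}.
They form a random Reed--Solomon codeword and underlie the secret sharing scheme of \citet{shamir1979}.
\citet{dughmi2023} used linear constructions with limited independence to build hard priors for stochastic selection problems.
Comparing a planted instance with an unplanted one is standard in oracle lower bounds \citep[e.g.,][]{svitkina2011}, and our comparison of runs is an ``identical until bad'' argument in the sense of \citet{bellare2006}.
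What we add is the row construction, which lets these tools replace the clumps and the circuit.

\section{Conclusion}

The hardness of active search with diminishing returns follows from planting one random polynomial among independent rows.
The gap arises in the number of targets found, so it requires neither many classes nor any particular rate of growth of the rewards.
One variant lies outside both the earlier proofs and ours: policies that are randomized \emph{and} may condition on data sets of unlimited size.
We leave it open.

\appendix

\section{Hardness of Approximation}
\label{sec:hardness}

To prove Theorem~\ref{thm:hardness}, take integers $k, R \ge 1$ and a prime $q > k$, all to be chosen at the end.
Let $\F_q = \{0, \ldots, q - 1\}$ be the field of integers modulo $q$.
The search space has $q$ \emph{blocks}, each made of $R$ \emph{rows} of $q$ points.
Both the blocks and the positions within a row are indexed by $\F_q$.
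Thus $n = q^2 R$, and we set the budget to $T = (k + 1) q$.

Every row holds exactly one target.
Targets in block $a$ have class $2 + (a \bmod (C - 1))$, so each target class gets at least $\lfloor q / (C - 1) \rfloor$ blocks.
A \emph{secret} $s$ is a choice of one row from each block.
We consider two kinds of priors.
\begin{itemize}
\item Under $P_0$, the positions of the targets in their rows are independent and uniform.
\item Under $P_s$, we draw a uniformly random polynomial $g$ over $\F_q$ of degree less than $k$, and put the target of the secret row of block $a$ at position $g(a)$.
All other positions are uniform and independent of each other and of $g$.
\end{itemize}
We need one algebraic fact, Lagrange interpolation: any prescribed values at $k$ distinct elements of $\F_q$ are taken by exactly one polynomial of degree less than $k$.

\begin{observation}
\label{obs:same}
If a set of points meets at most $k$ secret rows, its labels have the same joint distribution under $P_s$ as under $P_0$.
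\end{observation}

\begin{proof}
By interpolation, the values of $g$ at any $k$ distinct elements are independent and uniform.
\end{proof}

\begin{observation}
\label{obs:null}
Under $P_0$, every policy finds at most $4(k + 1)$ targets in expectation.
\end{observation}

\begin{proof}
Call a query \emph{early} if fewer than $q/2$ points of its row were queried before it, and \emph{late} otherwise.
Given the past, the target of a row has either been found or is uniform among the row's unqueried points.
So an early query succeeds with probability at most $2/q$, and early queries find at most $2T/q$ targets in expectation.
Late queries occur in at most $2T/q$ rows, each holding one target.
The total is at most $4T/q = 4(k + 1)$.
\end{proof}

\paragraph{The optimal policy.}
Under $P_s$, consider the rule that queries every point in $k$ of the secret rows, interpolates $g$, and then queries the target in each remaining secret row.
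It finds one target in every block using $kq + (q - k) \le T$ queries, and may spend the rest arbitrarily.
Writing $F = \sum_{c > 1} f_c$, we conclude that for every $s$,
\begin{equation}
\label{eq:opt}
\OPT \ge F\bigl(\lfloor q / (C - 1) \rfloor\bigr).
\end{equation}

\paragraph{An efficient policy.}
Let $\A$ make at most $\alpha$ inference calls, and let $M \le T$ be the number of targets it finds.
A \emph{run} of $\A$ is the record of its calls, its queries, and their answers.
A run has at most $\alpha + 1$ \emph{probes}: for each call, the set consisting of $x$ and the points of $\D$; and finally the set of all queried points.
Each probe meets at most $T + 1$ rows.
We say that the run \emph{exposes} $s$ if one of its probes meets more than $k$ rows of $s$.

Fix $s$ and the random coins of $\A$, and consider a run that does not expose $s$.
By Observation~\ref{obs:same}, each of its calls has the same answer under $P_s$ and $P_0$, and the labels it observes are equally likely under both.
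The run therefore has the same probability under both priors.
Consequently the non-exposing runs contribute equally to the two expectations of $M$, and the exposing runs have equal total probability.
Averaging over the coins gives
\begin{equation}
\label{eq:compare}
\E_{P_s}[M] \le \E_{P_0}[M] + T \cdot \Pr\nolimits_{P_0}(\text{the run exposes } s).
\end{equation}

Now draw $s$ uniformly, independently of the run under $P_0$.
Any $k + 1$ given rows are all secret with probability at most $R^{-(k+1)}$: exactly this if they lie in different blocks, and zero otherwise.
Among the rows that a probe meets, there are at most $(T + 1)^{k+1}$ ways to choose $k + 1$.
Averaging \eqref{eq:compare} over $s$ and applying the union bound and Observation~\ref{obs:null}, we find a secret $s$ with
\begin{equation}
\label{eq:main}
\E_{P_s}[M] \le 4(k + 1) + T (\alpha + 1) \left( \frac{T + 1}{R} \right)^{k+1}.
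\end{equation}

\paragraph{Choosing the parameters.}
First choose $k$ so that $\A$ makes at most $\alpha = n^k$ calls whenever $n \ge 2$.
Next, since $F$ is nondecreasing and unbounded, choose a prime $q > k$ with
\[
F(4k + 5) < \varepsilon \, F\bigl(\lfloor q / (C - 1) \rfloor\bigr).
\]
This fixes $T$.
As $\alpha = q^{2k} R^k$, the last term of \eqref{eq:main} is $O(1/R)$; choose $R$ to make it at most $1$.
The utility of $\A$ never exceeds $F(M)$, and $F$ is concave.
On the problem with prior $P_s$, Jensen's inequality, \eqref{eq:main}, and \eqref{eq:opt} give
\[
E_\A \le F\bigl(\E_{P_s}[M]\bigr) \le F(4k + 5) < \varepsilon \cdot \OPT.
\]
This proves Theorem~\ref{thm:hardness}. \qed

\section{An Explicit Approximation Ratio}
\label{sec:rate}

The analysis of \citet{nguyen2023} uses one family of problems against all polynomial-time policies and ends with the ratio $O(n^{-1/4} \log^2 n)$.
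There the number of classes grows, all classes share one reward $f$, and undiscovered classes earn nothing, so that $f(0) = 0 < f(1)$.
In the same setting, \eqref{eq:main} gives a smaller ratio.

For large primes $q$, take
\[
C = q + 1, \qquad k = \lceil (\log_2 q)^2 \rceil, \qquad R = 2(T + 1),
\]
so that $n = \Theta(q^3 \log^2 q)$.
The last term of \eqref{eq:main} is at most $T (\alpha + 1) \, q^{-\log_2 q}$, which tends to zero for every polynomial $\alpha$.
Concavity gives $f(m) \le m f(1)$ for integers $m \ge 0$, so the utility of $\A$ is at most $M f(1)$.
By \eqref{eq:opt}, $\OPT \ge q f(1)$.
Hence for every polynomial-time policy and all sufficiently large $q$, some $P_s$ has
\[
\frac{E_\A}{\OPT} \le \frac{4k + 5}{q} = O\bigl(n^{-1/3} \log^{8/3} n\bigr).
\]
This holds even if $f$ is bounded.

\section{Extension to Data Sets of Any Size}
\label{sec:unrestricted}

The earlier construction relies on the limit on $|\D|$.
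Without it, a policy could label every point outside the clumps negative, flip these hypothetical labels one at a time, and read off the secret set.
For deterministic policies, a small change to our prior makes the limit unnecessary: we switch the polynomial off on the rare labelings that large calls describe.

\begin{theorem}
For deterministic policies, Theorem~\ref{thm:hardness} holds even when inference calls may use data sets of any size.
\end{theorem}

\begin{proof}
Choose $k$ as in Appx.~\ref{sec:hardness} and a prime $q > k$ with $F(4k + 4) < \frac{\varepsilon}{2} F(\lfloor q / (C - 1) \rfloor)$.
We let $R \to \infty$ with $k$, $q$, and $T$ fixed.
Each point has two possible labels, so $\A$ has at most $2^T$ runs under $P_0$.
Together these runs have at most $K = 2^T (n^k + 1) = O(R^k)$ probes, counted with multiplicity.
Call such a probe \emph{narrow} if it meets at most $\ell = (\ln R)^2$ rows, and \emph{wide} otherwise.
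Once $\ell \ge T$, every wide probe comes from an inference call.

For a uniform secret, the probability that some narrow probe meets more than $k$ secret rows is at most $K (\ell / R)^{k+1}$, which tends to zero.
Fix a secret $s$ for which this does not happen.

Let $B$ be the event that, for at least one wide call $(x, \D)$, all labels that $\D$ assigns outside the secret rows are correct.
Each such $\D$ assigns labels in at least $\ell - q - 1$ non-secret rows.
Under $P_0$ these rows are independent, and any one assigned label is correct with probability at most $1 - 1/q$.
Thus $P_0(B) \le K (1 - 1/q)^{\ell - q - 1}$, which is at most $1/2$ for large $R$.

Define a prior $P$ as follows.
Draw the non-secret rows as in $P_0$; they determine whether $B$ occurs.
If it does, draw the secret rows as in $P_0$.
Otherwise, draw them from a fresh random polynomial as in $P_s$.

In both cases, any $k$ secret rows have independent uniform target positions given the non-secret rows.
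So the labels of a narrow probe have the same distribution under $P$ and $P_0$.
For a wide call, every labeling consistent with $\D$ lies in $B$, where $P$ and $P_0$ coincide, so the answer to that call is also unchanged.
Every run under $P_0$ therefore has the same probability under $P$, and these probabilities sum to one.
Observation~\ref{obs:null} and Jensen's inequality now give $E_\A \le F(4k + 4)$ under $P$.

Whenever $B$ fails, the interpolating rule finds a target in every block.
Hence $\OPT \ge \frac12 F(\lfloor q / (C - 1) \rfloor)$, and $E_\A < \varepsilon \cdot \OPT$.
\end{proof}

\end{document}
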